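# Limits on the Acceleration of Stochastic Approximation Type Algorithms under the Kushner–Huang Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_{n+1}=X_n+a_nh(X_n,\xi_n)$, with $a_n=(n+1)^{-\alpha}$ and $0<\alpha<1$. Kushner and Huang gave conditions under which $n^{\alpha/2}(X_n-\theta)$ has a Gaussian diffusion limit. We show that under these conditions, which permit nonstationary Jacobians, no function of $X_0,\dots,X_n$ is guaranteed to improve the rate $n^{-\alpha/2}$ by any prescribed factor tending to zero. This holds in every dimension, even for linear $h$ with white Gaussian noise at the root.

We also find the optimal rates in two scalar subclasses. If $h$ is monotone and the noise at the root is a nondegenerate i.i.d. innovation, the error can be made $o_P((n^\alpha\log n)^{-1/2})$, but no prescribed faster rate can be guaranteed. If also the slopes are bounded away from zero and infinity, $EX_0^2<\infty$ and $\alpha>2/5$, the optimal rate is $n^{-(2+\alpha)/6}$. One nonlinear estimator attains both rates.

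## 1. Introduction

Kushner and Huang [1] studied the recursion

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad a_n=(n+1)^{-\alpha},\tag{1.1}$$

with correlated noise that need not enter additively. They asked for weak dependence of the values $h(\theta,\xi_n)$ at the root, and for little more than a local law of large numbers for the Jacobians. They proved that the error has order $n^{-\alpha/2}$ and identified its diffusion limit.

For $\alpha<1$ this rate is usually regarded as a defect of the last iterate. Under other hypotheses, the average of the iterates has error of order $n^{-1/2}$ [2, 3]. Kushner and Yang [4] showed that the diffusion limit itself explains the benefit of averaging over a large multiple of $1/a_n$ steps. We ask how much can be gained, under the hypotheses of [1], by an *arbitrary* function of the iterates. Such a function has access to every value $h(X_k,\xi_k)$ that the algorithm has used.

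The answers for scalar systems follow. Section 2 gives the precise assumptions.

| Assumptions | Error attained | Error that no estimator can guarantee, for any given $\varepsilon_n\to0$ |
|---|---|---|
| Those of [1] | $o_P(n^{-\alpha/2})$ | $\varepsilon_nn^{-\alpha/2}$ |
| Also monotone $h$ and innovation noise | $o_P((n^\alpha\log n)^{-1/2})$ | $\varepsilon_n(n^\alpha\log n)^{-1/2}$ |
| Also $0<c_1\le-h_x\le c_2$ and $EX_0^2<\infty$ | $O_P(n^{-(2+\alpha)/6})$, if $\alpha>2/5$ | $\varepsilon_nn^{-(2+\alpha)/6}$ |

The first lower bound holds in every dimension. In all our examples the data $\xi_0,\dots,\xi_{n-1}$ determine $\theta$ to within $O_P(n^{-1/2})$, so the information is lost by the recursion. The Jacobians in the examples are nonstationary and depend on $\alpha$ and on the noise, as [1] allows. We prove no lower bound for jointly stationary data.

The closest earlier negative results on estimating the root concern the average. It can have bias of order $a_n$ under Markov noise [5], and it can be suboptimal when the mean field is insufficiently smooth [6]. Those results leave room for a better function of the iterates. A lower bound for all functions of a trajectory appears in [7], following work of Ni and Huo, but its target is the limiting variance. Oracle lower bounds such as [8, 9] apply to all algorithms, and give the order $n^{-1/2}$ at a root of nonzero slope. Our bounds are polynomially larger, although every example has limiting mean slope $-1$.

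Several tools are borrowed. Theorem 3 uses the standard testing method [10]. Isotonic regression was used for root finding by Mukerjee [11], and the shell argument of Theorem 6 is familiar from cube root asymptotics [12]. Anticipating transformations that preserve Gaussian measure are studied in [13]; we construct the one that we need directly.

Section 2 fixes the terminology. Sections 3 and 4 prove the lower bounds, and Section 5 gives the matching estimators.

## 2. Terminology and Assumptions

Fix $\alpha\in(0,1)$. Systems are scalar unless stated otherwise. The positive constants $K,c$ may change from line to line. Put

$$Z_k=X_k-\theta,\qquad e_k=h(\theta,\xi_k),\qquad G_k=-\int_0^1h_x(\theta+tZ_k,\xi_k)\,dt,$$

so that

$$Z_{k+1}=Z_k+a_k(e_k-G_kZ_k).\tag{2.1}$$

A random sequence $v_k$ has *local mean* $v$ if, w.p.1 as $m\to\infty$,

$$\max\Big\{\Big|\sum_{k=m}^la_k(v_k-v)\Big|:\ \sum_{k=m}^la_k\le1\Big\}\to0 .$$

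Let $E_j$ denote expectation given $e_0,\dots,e_j$. In this notation the assumptions of [1] are as follows.

- **(A1)** $X_k\to\theta$ w.p.1.
- **(A2)** $h$ is Borel and $C^1$ in $x$, $Ee_k=0$, and $G_k+h_x(\theta,\xi_k)\to0$ w.p.1.
- **(A3)** $h_x(\theta,\xi_k)$ and $|h_x(\theta,\xi_k)|$ have constant local means $H$ and $\tau$.
- **(A4)** $H<0$.
- **(A5)** $\sup_j\sum_k|Ee_je_k|<\infty$ and $\sup_kE|h_x(\theta,\xi_k)|^2<\infty$.
- **(A6)** $\{e_k\}$ is stationary, with a finite sixth moment.
- **(A7)** $\sum_i\sup_{j,l\ge0}\|E_je_{j+i}e_{j+i+l}-Ee_0e_l\|_2^{1/2}<\infty$.
- **(A8)** $\sum_i\sup_j\|E_je_{j+i}\|_2^{1/2}<\infty$.

In the vector version, $|h_x|$ is the operator norm and $H$ is a stable matrix.

Let $U_k=Z_k/\sqrt{a_k}$. Let $U^m(\cdot)$ take the values $U_m,U_{m+1},\dots$ on successive intervals of lengths $a_m,a_{m+1},\dots$. Theorem 2 of [1] states that, under (A1)–(A8), $U^m(\cdot)$ converges weakly in $D[0,\infty)$ to the stationary solution of

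$$dU=HU\,dt+R^{1/2}dB,\qquad R=Ee_0^2+2\sum_{k\ge1}Ee_0e_k.\tag{2.2}$$

We will also use two further assumptions.

- **(B)** Each $h(\cdot,\xi_k)$ is nonincreasing and $Ee_0^2>0$. For some filtration $\{\mathcal F_k\}$, $X_k$ is $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and $e_k$ is independent of $\mathcal F_k$.
- **(C)** $EX_0^2<\infty$, and $c_1\le-h_x(\cdot,\xi_k)\le c_2$ for positive constants $c_1,c_2$.

An *estimator* is a sequence of Borel functions $\hat\theta_n(X_0,\dots,X_n)$. Consider a family of systems with roots $\theta\in[0,1)$ and laws $P_\theta$. It *conceals the root at scale $s_n$* if every estimator satisfies

$$\int_0^1P_\theta\{|\hat\theta_n-\theta|\le s_n\}\,d\theta\to0.\tag{2.3}$$

The family does not vary with $n$, and the estimator may be designed for it. By Fatou's lemma, (2.3) implies that $\limsup_nP_\theta\{|\hat\theta_n-\theta|>s_n\}=1$ for almost every fixed $\theta$.

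All our examples are *linear Gaussian systems*. By this we mean that $X_0=0$,

$$\xi_k=(G_k,y_k),\qquad y_k=G_k\theta+e_k,\qquad h(x,\xi_k)=y_k-G_kx,$$

the $e_k$ are independent $N(0,1)$ variables, $G_k$ and $|G_k|$ have local mean 1, and $\sup_kEG_k^2<\infty$.

*Remark.* In such a system $n^{-1}\sum_{k<n}G_k\to1$ w.p.1. Hence $\sqrt n\,(\sum_{k<n}y_k/\sum_{k<n}G_k-\theta)$ converges in law to $N(0,1)$. This ratio requires the data $\xi_k$ themselves.

## 3. A Lower Bound under (A1)–(A8)

**Lemma 1.** *A linear Gaussian system satisfies (A1)–(A8), with $H=-1$ and $\tau=R=1$.*

*Proof.* Only (A1) needs an argument. Divide time into consecutive windows whose sums $\sum a_k$ tend to $\ell=1/16$. Let $w$ be the largest absolute partial sum of $a_ke_k$ in a window. Gaussian tail bounds and the Borel–Cantelli lemma give $w\to0$ w.p.1.

In a late window starting at $m$ we have $\sum a_k|G_k|\le2\ell$, so $\max|Z_k-Z_m|\le2w+4\ell|Z_m|$. By (2.1), the value of $|Z|$ at the start of the next window is at most
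$$(1-\ell+8\ell^2+o(1))|Z_m|+2w.$$
The coefficient tends to $31/32$, and so $Z_k\to0$. Q.E.D.

Let $d_k\le1$ be a nonincreasing sequence of integer powers of 2. The *cell* $Q_k=Q_k(\theta)$ is the half-open dyadic interval of length $d_k$ containing $\theta$. Write $\mu_k$ for its midpoint and $\pi_k$ for the projection onto its closure. Note that $Q_n$ determines all the earlier cells.

**Lemma 2.** *Suppose that, for each $n$, $(X_0,\dots,X_n)$ is a function of $Q_n(\theta)$ and of a random element whose law does not depend on $\theta$. Then the family conceals the root at every scale $s_n=o(d_n)$.*

*Proof.* Fix the random element. Then $\hat\theta_n$ is constant on each cell, so it is within $s_n$ of at most a fraction $2s_n/d_n$ of that cell. Apply Fubini's theorem. Q.E.D.

A natural way to use Lemma 2 is to switch off the restoring force near the cell. The difficulty is that (A3) must hold on every late window, including the rare ones on which the noise leaves the iterates near the cell throughout. On those windows we let the noise depend on $\theta$ so as to cancel the change in the restoring force. This must be done without changing the law of the noise.

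**Theorem 1.** *For every positive sequence $\varepsilon_n\to0$, some family of linear Gaussian systems conceals the root at scale $\varepsilon_nn^{-\alpha/2}$. Its slopes satisfy $\sup_{\theta,k}E_\theta|G_k|^p<\infty$ for every $p<\infty$. In every higher dimension, the same scale is concealed by a family satisfying (A1)–(A8).*

*Proof.* By enlarging $\varepsilon_n$ and changing finitely many terms, we may assume that it is nonincreasing and $1/\log(n+3)\le\varepsilon_n\le1$. Let $d_k$ be the largest power of 2 not exceeding $\sqrt{\varepsilon_ka_k}$. Then $\varepsilon_nn^{-\alpha/2}=o(d_n)$.

**Part 1. A flow that preserves Gaussian measure.** Let $\Phi$ be the standard normal distribution function. The map
$$z\mapsto(\Phi(z_1)-\tfrac12,\ \Phi(z_2)-\tfrac12)$$
carries $N(0,I_2)$ to the uniform law on $(-\frac12,\frac12)^2$. In this square, rotate the disk with center $(0,\frac18)$ and radius $\frac14$ counterclockwise through the angle $8t/\sqrt{2\pi}$. Leave the other points fixed.

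Let $\Psi_t$ be this map in the $z$ coordinates. It preserves $N(0,I_2)$, and $\Psi_0$ is the identity. The closed disk lies inside the open square and has the origin in its interior. Therefore

$$\sup_{t,z}|\partial_t\Psi_t(z)|\le K,\qquad \partial_t\Psi_t(z)\to(1,0)\quad\text{as }(t,z)\to0.\tag{3.1}$$

**Part 2. The noise.** Divide time into consecutive blocks. The block starting at $m$ is $\{m,\dots,m+N\}$, where $N=\max(2,\lceil\sqrt{\varepsilon_m}/a_m\rceil)$. Throughout this block write $d,Q,\mu,\pi$ for $d_m,Q_m,\mu_m,\pi_m$, and put

$$\gamma=\sum_{i=0}^Na_{m+i},\qquad\sigma=a_m\sqrt N,\qquad\lambda=(d/\sigma)^{1/2}.$$

As $m\to\infty$, we have $N\to\infty$ and $a_{m+N}/a_m\to1$, while $\gamma$, $\lambda$ and $d\sqrt N$ tend to zero. All the $o(\cdot)$ terms below are uniform in $\theta$ and in the sample point.

For $v\in\mathbb R^{N+1}$ let $\|v\|=\max_i|v_i|$ and

$$(Sv)_i=\sigma^{-1}\sum_{l<i}a_{m+l}v_l,\qquad0\le i\le N.$$

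Define orthonormal vectors $p,q$ by $p_N=q_N=0$ and

$$p_i=N^{-1/2},\qquad q_i=\Big(\frac3{N^3-N}\Big)^{1/2}(2i+1-N),\qquad i<N.$$

With $s=i/N$,

$$(Sp)_i=s+o(1),\qquad(Sq)_i=\sqrt3\,(s^2-s)+o(1).\tag{3.2}$$

Draw a standard Gaussian vector $w\in\mathbb R^{N+1}$, independently for each block. Decompose it as $w=z_1p+z_2q+\rho$, with $\rho$ orthogonal to $p$ and $q$. The sequences $\sigma p_i/a_{m+i}$ and $\sigma q_i/a_{m+i}$ are uniformly bounded and have uniformly bounded variation. Summation by parts gives $|z|\le K\|Sw\|$, and hence

$$\|S\rho\|\le K\|Sw\|.\tag{3.3}$$

Call the block *quiet* if $\|S\rho\|\le\lambda$. For $x\in\bar Q$, set $w(x)=w$ if the block is not quiet. If it is quiet, set

$$w(x)=\Psi^1_t(z)\,p+\Psi^2_t(z)\,q+\rho,\qquad t=\sqrt N(\mu-x).$$

Quietness depends only on $\rho$, which is independent of $z$. Thus $w(x)$ is standard Gaussian for each fixed $x$. Also $w(\mu)=w$, and $|w_i'(x)|\le K$ by (3.1).

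In the system with root $\theta$, take $e_{m+i}=w_i(\theta)$. For each $\theta$, the whole sequence $\{e_k\}$ is then i.i.d. $N(0,1)$.

**Part 3. The iterates and the slopes.** Given $X_m$, define the path without drift,
$$u_i=(X_m-\mu)/\sigma+(Sw)_i.$$
In a quiet block put $\Gamma_i=1$. In any other block put

$$A=\{i:|u_i|\ge\|u\|/2\},\qquad\Gamma_i=\gamma\,1_A(i)\Big/\sum_{l\in A}a_{m+l}.$$

In both cases $\Gamma_i\ge0$ and $\sum_ia_{m+i}\Gamma_i=\gamma$. Define

$$f_i(x)=w_i(\pi x)-\Gamma_i(x-\pi x),\qquad X_{m+i+1}=X_{m+i}+a_{m+i}f_i(X_{m+i}).\tag{3.4}$$

These definitions involve $\theta$ only through $Q$, so the hypothesis of Lemma 2 holds.

For $k=m+i$ let
$$G_k=-\frac{f_i(X_k)-f_i(\theta)}{X_k-\theta},$$
with $G_k=\Gamma_i$ if $X_k=\theta$. Since $f_i(\theta)=e_k$, the recursion (3.4) is exactly (2.1). It remains to verify the conditions on $G_k$.

The slope of $f_i$ is $w_i'$ inside $Q$ and $-\Gamma_i$ outside. Consequently $f_i$ has Lipschitz constant at most $K\Gamma_i$, and

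$$|G_k|\le K\Gamma_i,\qquad|G_k-\Gamma_i|\le\sup_{x\in\bar Q}|\Gamma_i+w_i'(x)|\ \min(1,d/|Z_k|).\tag{3.5}$$

Let $x_i=(X_{m+i}-\mu)/\sigma$. Since $f_i(\mu)=w_i$, the Lipschitz bound gives $\|x-u\|\le K\gamma\|x\|$. For large $m$ it follows that

$$\max_i|Z_{m+i}/\sigma-u_i|\le K\gamma\|u\|+\lambda^2.\tag{3.6}$$

**Part 4. The local means.** We claim that

$$\sum_{i=0}^Na_{m+i}|G_{m+i}-\Gamma_i|=o(\gamma).\tag{3.7}$$

*(a) The block is not quiet.* Off $A$, both $G_{m+i}$ and $\Gamma_i$ vanish. By (3.3), $\|u\|\ge\|Sw\|/2\ge c\lambda$. So (3.6) gives $|Z_{m+i}|\ge\sigma\|u\|/4\ge c\sigma\lambda$ on $A$, for large $m$. Since $w_i'=0$ and $d=\sigma\lambda^2$, (3.5) yields $|G_{m+i}-\Gamma_i|\le K\lambda\Gamma_i$. This proves (3.7) in this case.

*(b) The block is quiet and $|z|\le\sqrt\lambda$.* By (3.1), $w_i'(x)=-1+o(1)$ for $i<N$ and $x\in\bar Q$. Hence $G_{m+i}=1+o(1)$ for $i<N$. The last index contributes $O(a_m)=o(\gamma)$.

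*(c) The block is quiet and $|z|>\sqrt\lambda$.* Put
$$\psi(s)=u_0+z_1s+\sqrt3\,z_2(s^2-s),\qquad M=\max_{[0,1]}|\psi|.$$
Equivalence of norms on quadratic polynomials gives $M\ge c|z|\ge c\sqrt\lambda$. By (3.2) and (3.6),
$$Z_{m+i}/\sigma=\psi(i/N)+o(M),\qquad d/\sigma=o(M).$$
Fix $\eta\in(0,1)$. By the Remez inequality for quadratics, the set $\{s\in[0,1]:|\psi(s)|\le\eta M\}$ has length at most $K\sqrt\eta$. It consists of at most two intervals, so it contains at most $K\sqrt\eta\,N+2$ of the points $i/N$. At the remaining points $d/|Z_{m+i}|=o(1)$. By (3.5), the sum in (3.7) is at most $(K\sqrt\eta+o(1))\gamma$. Let $\eta\to0$.

Thus the block sums of $a_kG_k$ and of $a_k|G_k|$ both equal $(1+o(1))\gamma$. Since $\gamma\to0$, both $G_k$ and $|G_k|$ have local mean 1.

**Part 5. The moments.** The vector $Sw$ has the law of a Wiener process sampled in $[0,1]$, with gaps between $c/N$ and $1/N$. Therefore

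$$C=\max_{i\ne l}\frac{|(Sw)_i-(Sw)_l|}{|(i-l)/N|^{1/4}}$$

has moments of all orders, bounded uniformly in $m$. Note that $\|Sw\|\le C$.

The set $A$ contains every index within $N(\|Sw\|/4C)^4$ of a maximizer of $|u_i|$. It follows that, in every block,
$$\Gamma_i\le K(C/\|Sw\|)^4.$$
For any fixed $l$ and $N\ge l$, consideration of $l$ disjoint increments gives $P\{\|Sw\|\le s\}\le K_ls^l$. Each negative moment of $\|Sw\|$ is therefore bounded over all sufficiently late blocks. In the finitely many earlier blocks, $\Gamma_i\le K(N+1)$. The Cauchy–Schwarz inequality and (3.5) give the moment assertion. The systems are thus linear Gaussian, and Lemma 2 completes the scalar case.

In higher dimensions, append coordinates with root zero, slope $\Gamma_i$, and independent Gaussian noises. They involve $\theta$ only through its cells. The Jacobian is diagonal, and its norm differs from $\Gamma_i$ by at most $|G_{m+i}-\Gamma_i|$. So (3.7) gives (A3), and Lemma 1, applied to each coordinate, gives (A1). The other assumptions are immediate. Q.E.D.

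*Remark.* The slope $G_k$ depends on the later noise in its own block. This is admissible because (A7) and (A8) condition only on past values of $e_k$. The next examples have no such anticipation.

## 4. Lower Bounds for Monotone Systems

In this section the $e_k$ are i.i.d. $N(0,1)$ and $\mathcal F_k=\sigma(e_j:j<k)$.

**Lemma 3.** *Let $Z_0$ be constant and $Z_{k+1}=Z_k+a_k(e_k-Z_k+v_k)$, where $v_k$ is $\mathcal F_k$-measurable and $|v_k|\le d_k$. For large $m$, $1\le L\le1/a_m$ and $b\ge d_m$,*

$$P\{|Z_{m+L}|\le b\mid\mathcal F_m\}\le\frac{Kb}{a_m\sqrt L}.\tag{4.1}$$

*If $d_k=o(\sqrt{a_k/\log k})$, then $\min(1,d_k/|Z_k|)$ has local mean zero.*

*Proof.* Solving the recursion expresses $Z_{m+L}$ as a sum of three terms. One is $\mathcal F_m$-measurable. One is Gaussian and independent of $\mathcal F_m$, with variance at least $ca_m^2L$. The third is at most $d_m$ in absolute value. This proves (4.1).

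For the second assertion, it suffices to show that $I_k=1\{|Z_k|\le Cd_k\}$ has local mean zero for each fixed $C\ge1$. Fix $\eta\in(0,1/4)$ and set $L=\lceil\eta^3/(a_m\log m)\rceil$. By (4.1), for large $m$,
$$E(I_k\mid\mathcal F_{k-L})\le\eta,\qquad m+L\le k\le m+2/a_m.$$
Each residue class modulo $L$ has at least $\eta^{-3}\log m$ members in this range. By the Azuma–Hoeffding inequality, the average of $I_k$ over one class exceeds $2\eta$ with probability at most $m^{-1/(2\eta)}$.

These probabilities are summable over the $L\le m$ classes and over $m$. The first $L$ indices contribute $o(1)$ to $\sum a_kI_k$. Hence, w.p.1,
$$\limsup_m\sum_{m\le k\le m+2/a_m}a_kI_k\le4\eta.$$
Let $\eta\to0$. Q.E.D.

**Theorem 2.** *For every positive sequence $\varepsilon_n\to0$, some family of linear Gaussian systems satisfying (B), with $0\le G_k\le1$, conceals the root at scale $\varepsilon_n(n^\alpha\log n)^{-1/2}$.*

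*Proof.* We may assume that $\varepsilon_n\le1$ is nonincreasing. Let $d_k$ be the largest power of 2 not exceeding $(\varepsilon_ka_k/\log(k+3))^{1/2}$. Define

$$X_{k+1}=X_k+a_k\big(e_k-(X_k-\pi_kX_k)\big),\qquad G_k=\frac{X_k-\pi_kX_k}{X_k-\theta},$$

with $G_k=1$ if $X_k=\theta$. Then (2.1) holds, $0\le G_k\le1$, and $|G_k-1|\le\min(1,d_k/|Z_k|)$. Lemma 3, with $v_k=\pi_kX_k-\theta$, shows that $G_k$ has local mean 1. Assumption (B) is clear, and Lemma 2 gives the conclusion. Q.E.D.

**Theorem 3.** *There is a family of linear Gaussian systems satisfying (B) and (C), with $\frac12\le G_k\le\frac32$, that conceals the root at every scale $s_n=o(n^{-(2+\alpha)/6})$.*

*Proof.* Let $d_k$ be the largest power of 2 not exceeding $(k+1)^{-(2+\alpha)/6}$. Put

$$\chi_k(x)=\big(1-|x-\pi_kx|/d_k\big)^+,\qquad f_k(x)=x-\mu_k-(\theta-\mu_k)\chi_k(x).$$

Then $f_k(\theta)=0$, the slopes of $f_k$ lie in $[\frac12,\frac32]$, and $|f_k(x)-(x-\theta)|\le d_k$. Define $X_{k+1}=X_k+a_k(e_k-f_k(X_k))$ and $G_k=f_k(X_k)/Z_k$, with $G_k=1$ if $Z_k=0$. Lemma 3 again shows that the system is linear Gaussian. It satisfies (B) and (C).

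Apply (4.1) with $L=\lfloor1/(2a_k)\rfloor$ and $m=k-L$. This gives $P_\theta\{|Z_k|\le2d_k\}\le Kd_k/\sqrt{a_k}$, uniformly in $\theta$.

Suppose that $\theta$ and $\theta'$ belong to the same cell $Q_n$. By the chain rule, the relative entropy between the two laws of $(X_0,\dots,X_n)$ is

$$\frac{(\theta-\theta')^2}2\sum_{k<n}E_\theta\chi_k(X_k)^2\le K(\theta-\theta')^2\sum_{k<n}\frac{d_k}{\sqrt{a_k}}\le K\frac{(\theta-\theta')^2}{d_n^2}.\tag{4.2}$$

Fix an integer $M$. Apart from a fraction $o(1)$, each cell can be tiled by intervals of length $3Ms_n$. Group the points of a tile into progressions $\theta+3js_n$, $0\le j<M$.

By (4.2) and Pinsker's inequality, the laws in one progression differ by $o(1)$ in total variation. The $M$ events $\{|\hat\theta_n-\theta-3js_n|\le s_n\}$ are disjoint. Their probabilities under their respective laws therefore sum to at most $1+o(1)$. The upper limit of the integral in (2.3) is at most $1/M$, and $M$ is arbitrary. Q.E.D.

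## 5. Estimators that Attain the Bounds

We return to general scalar $h$ and general noise. Put

$$J=\{k:n/2\le k<n\},\qquad a=a_n,\qquad T=na.$$

Then $a\le a_k\le2a$ on $J$, and $T\sim n^{1-\alpha}$. "With high probability" means with probability tending to one.

**Lemma 4.** *Assume (A1)–(A8). Let $A\subset\mathbb R^2$ be a Borel set whose boundary is null for the law of $(U(0),U(1))$ in (2.2). The fraction of $k\in J$ with $(U^k(0),U^k(1))\in A$ converges in probability to $P\{(U(0),U(1))\in A\}$.*

*Proof.* Let $f$ be bounded and continuous, and fix $L$. The limit (2.2) has continuous paths. So the average of $f(U^k(0),U^k(1))$ over $m\le k<m+L/a_m$ converges in law, as $m\to\infty$, to
$$L^{-1}\int_0^Lf(U(t),U(t+1))\,dt.$$
By the ergodic theorem, this variable tends in $L^1$ to its mean as $L\to\infty$.

Up to $o(n)$ indices, $J$ is a disjoint union of such stretches. Apply the triangle inequality in $L^1$, and let first $n$ and then $L$ tend to infinity. Finally, approximate $1_A$ from above and below by continuous functions. Q.E.D.

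The first upper bound is a variant of the observation of [4].

**Theorem 4.** *Under (A1)–(A8), a median of $\{X_k:k\in J\}$ has error $o_P(n^{-\alpha/2})$.*

*Proof.* For $\epsilon>0$ we have $P\{U(0)\le\epsilon\}>1/2$. By Lemma 4, with high probability more than half of the $Z_k$ are at most $\epsilon\sqrt{2a}$. Likewise, more than half are at least $-\epsilon\sqrt{2a}$. Q.E.D.

For monotone systems we estimate the point at which the mean increment changes sign. Let $d=n^{-(2+\alpha)/6}$ and

$$M_n(x)=\sum_{k\in J}(X_{k+1}-X_k)\,1\{X_k\le x\}.$$

Let $\theta_n^*$ be the maximizer of $M_n$ over the grid $d\mathbb Z$ that is nearest to $X_n$, taking the smaller one in a tie. This estimator requires no knowledge of the system beyond $\alpha$.

Assume (A1)–(A8) and (B). We bound $\theta_n^*-\theta$ from above; the other side is symmetric. Let $x_0$ be the least grid point with $x_0\ge\theta$, and put $x_j=x_0+jd$. For $j\ge0$ we have $M_n(x_j)-M_n(x_0)=W_j-D_j$, where

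$$W_j=\sum_{k\in J}a_ke_k1\{x_0<X_k\le x_j\},\qquad D_j=\sum_{k\in J}a_kG_kZ_k1\{x_0<X_k\le x_j\}.$$

The terms of $D_j$ are nonnegative. If $D_j>W_j$, then $x_j$ is not a maximizer.

By (B), the increments $W_j-W_{j-1}$ are orthogonal. The Rademacher–Menshov inequality states that then $E\max_{j\le l}W_j^2\le K\log^2(2l)\,EW_l^2$. Thus

$$E\max_{j\le l}W_j^2\le K\log^2(2l)\,a^2\,E\#\{k\in J:x_0<X_k\le x_l\}.\tag{5.1}$$

By (A1), with high probability $W_j$ is constant for $j\ge1/d$. Hence

$$\sup_j|W_j|=O_P(\sqrt{aT}\log n).\tag{5.2}$$

**Theorem 5.** *Under (A1)–(A8) and (B), $\theta_n^*-\theta=o_P((n^\alpha\log n)^{-1/2})$.*

*Proof.* Fix $\epsilon>0$, and put $b=\epsilon\sqrt{a/\log n}$ and $N=\lfloor\ell/a\rfloor$. The constant $\ell\in(0,1)$ will be chosen small, with $3|H|\ell\le1/6$. By (A2) and (A3), with high probability every set of $N$ consecutive indices in $J$ satisfies

$$|H|\ell/2\le\sum a_kG_k\le1/6.\tag{5.3}$$

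**Part 1. Visits to $[3b,4b]$.** Apply Lemma 4 with $A=(-\infty,0)\times(1,\infty)$. With high probability there are $cT$ indices $k\in J$, at least $3/a$ from each other and from $n$, such that $Z_k<0$ and $Z$ exceeds $\sqrt a$ within the next $1/a$ steps.

The expected number of $k\in J$ with $a_k|e_k|>b$ is at most $Kn(a/b)^6=o(T)$. Discard the crossings that contain such an index. Since $0\le a_kG_k\le1$, the first value of $Z$ that is at least $3b$ in each remaining crossing is at most $4b$.

Let $s_1$ be the first $k\ge n/2$ with $Z_k\in[3b,4b]$. Let $s_{i+1}$ be the first such $k\ge s_i+N$. These are stopping times. We have shown that, with high probability, $s_i+N<n$ for all $i\le cT$.

**Part 2. Long stays near the root.** For some $c_0\in(0,1)$, all large $x$ and all $N$,

$$P\Big\{\max_{j\le N}|e_1+\dots+e_j|\le x\Big\}\ge c_0^{\,1+N/x^2}.\tag{5.4}$$

Indeed, start the walk anywhere in $[-x/2,x/2]$. By Donsker's theorem, with probability at least $c_0$ it stays in $[-x,x]$ for $\lceil x^2\rceil$ steps and ends in $[-x/2,x/2]$. Iteration gives (5.4).

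Call trial $i$ a success if $s_i=\infty$, or if all partial sums of $e_{s_i},\dots,e_{s_i+N-1}$ are at most $x=b/(2a)$ in absolute value. Here $N/x^2\le4\ell\epsilon^{-2}\log n$. Choose $\ell$ so small that the right side of (5.4) is at least $T^{-1/4}$ for large $n$.

By (B), this bounds the conditional probability of success given the earlier trials. Comparison with a binomial variable shows that, with high probability, at least $cT^{3/4}$ successful trials are completed within $J$.

**Part 3. The drift.** During a successful trial, summation by parts bounds the partial sums of $a_ke_k$ by $b$. Induction using (2.1) and (5.3) then shows that $b\le Z_k\le5b$ throughout the trial.

For large $n$ we have $d<b$. By the lower bound in (5.3), each successful trial contributes at least $b|H|\ell/2$ to $D_j$ whenever $x_j\ge\theta+5b$. For all such $j$, therefore,
$$D_j\ge cbT^{3/4}.$$
This dominates (5.2). Hence $\theta_n^*<\theta+5b$ with high probability, and $\epsilon$ was arbitrary. Q.E.D.

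Under (C), every visit near the root contributes to the drift. We need two-sided estimates of the counts $\nu(I)=\#\{k\in J:Z_k\in I\}$.

**Lemma 5.** *Assume (A1)–(A8), (B) and (C). Then $EZ_k^2\le Ka_k$, and every interval $I$ of length $u\ge a$ satisfies*

$$E\nu(I)\le Kun/\sqrt a.\tag{5.5}$$

*If $\alpha>2/5$, then with high probability, simultaneously for all $u=2^id\le\sqrt a/3$ with $i\ge0$,*

$$\nu([u,4u])\ge cun/\sqrt a.\tag{5.6}$$

*Proof.* Square (2.1) and use $EZ_ke_k=0$. For large $k$ this gives
$$EZ_{k+1}^2\le(1-c_1a_k/2)EZ_k^2+Ka_k^2.$$
Since $a_k-a_{k+1}=o(a_k^2)$, induction yields $EZ_k^2\le Ka_k$.

We next use a discrete form of Tanaka's formula. Let $\kappa(t)=E(e_0-t)^+-(-t)^+$. Then $0\le\kappa(t)\le K(1+|t|)^{-5}$, and $\kappa\ge c$ near zero. Put

$$\Lambda(y)=\sum_{k\in J}a_k\,\kappa\big((y-Z_k)/a_k\big).$$

The $k$th term is the conditional mean, given $\mathcal F_k$, of $(Z_k+a_ke_k-y)^+-(Z_k-y)^+$. Also
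$$(Z_k+a_ke_k-y)^+-(Z_{k+1}-y)^+=a_kG_kZ_k\,\eta_k(y),$$
where $\eta_k(y)\in[0,1]$ is the fraction of the segment between $Z_k+a_ke_k$ and $Z_{k+1}$ that lies above $y$. Summation gives

$$\Lambda(y)=\sum_{k\in J}a_kG_kZ_k\eta_k(y)+V(y),\qquad\sup_yE|V(y)|\le K\sqrt{aT}.\tag{5.7}$$

Here $V(y)$ consists of a telescoped difference of mean absolute value $O(\sqrt a)$ and a martingale whose increments have second moments $O(a^2)$.

By (5.7), $E\Lambda(y)\le KT\sqrt a$. Integrate over the points $y$ within distance $a$ of $I$. Each $k$ with $Z_k\in I$ contributes at least $ca^2$. This proves (5.5).

Now let $0\le y\le\sqrt a$. A negative term in the sum in (5.7) requires $Z_k<0<Z_{k+1}$, and hence $|Z_k|\le2a_k|e_k|$ for large $n$. The negative terms thus total $O_P(Ta)$, uniformly in $y$.

By Lemma 4 and Markov's inequality, with high probability a fixed positive fraction of the $k\in J$ have both $Z_k>3\sqrt a$ and $a_k|e_k|\le\sqrt a$. For these indices $\eta_k(y)=1$. So, with high probability, the sum in (5.7) is at least $cT\sqrt a$ for all $y\in[0,\sqrt a]$.

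Integration over $[2u,3u]$ now gives

$$cuT\sqrt a\le Ka^2\nu([u,4u])+B_u+\int_{2u}^{3u}|V(y)|\,dy,\tag{5.8}$$

where $B_u$ is the contribution to $\int_{2u}^{3u}\Lambda$ from indices with $Z_k\notin[u,4u]$. An index with $Z_k$ at distance at least $lu$ from $[2u,3u]$ contributes at most $Ka^2(a/lu)^4$. Summing over $l\ge1$ with (5.5), we get
$$EB_u\le K(a/d)^4\,uT\sqrt a.$$

If $\alpha>2/5$, then $a/d$ tends to zero as a power of $n$. The last two terms in (5.8) then have means smaller than $uT\sqrt a$ by a power of $n$. There are only $O(\log n)$ values of $u$, so Markov's inequality and a union bound give (5.6). Q.E.D.

**Theorem 6.** *Assume (A1)–(A8), (B) and (C), and let $2/5<\alpha<1$. Then $\theta_n^*-\theta=O_P(n^{-(2+\alpha)/6})$.*

*Proof.* Put $\Delta=\sqrt a\,T^{1/3}$, and note that $d\sim\sqrt a\,T^{-1/3}$. Let $u=2^id\le\sqrt a/3$. On the event (5.6),

$$D_j\ge c_1au\,\nu([u,4u])\ge c\,4^i\Delta\qquad\text{for }j\ge2^{i+2}.$$

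By (5.1) and (5.5),

$$E\max_{j\le2^{i+3}}W_j^2\le K(i+1)^22^i\Delta^2.$$

Hence the probability that (5.6) holds and $W_j\ge D_j$ for some $j\in[2^{i+2},2^{i+3}]$ is at most $K(i+1)^28^{-i}$. Beyond the last of these ranges we have $D_j\ge cT\sqrt a$, which dominates (5.2). Therefore

$$\limsup_nP\{\theta_n^*\ge x_0+2^{l+2}d\}\le K\sum_{i\ge l}(i+1)^28^{-i}.$$

The right side tends to zero as $l\to\infty$. Q.E.D.

*Remark on averaging.* The ordinary average cannot replace $\theta_n^*$ in Theorems 5 and 6. Take the linear Gaussian system with $G_k=1+\delta_k1\{Z_k<0\}$, where $1\ge\delta_k\downarrow0$. It satisfies (B) and (C). By (2.1),

$$\sum_{k<n}Z_k=\sum_{k<n}\delta_k(-Z_k)^++\sum_{k<n}e_k-\sum_{k<n}\frac{Z_{k+1}-Z_k}{a_k}.$$

The last sum is $O_P(n^{\alpha/2})$, by summation by parts and the bound $EZ_k^2\le Ka_k$. By Lemma 4, the first sum on the right is at least $c\delta_nn^{1-\alpha/2}$ with high probability. The error of the average is then at least
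$$c\delta_nn^{-\alpha/2}-O_P(n^{-1/2}),$$
and $\delta_n$ may tend to zero arbitrarily slowly.
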